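# Finite Belief Scales for Epistemic Graphs: Size Bounds and the Complexity of Faithfulness

Claude

*Autonomous unpublished manuscript*

## Abstract

An epistemic graph can be evaluated over the unit interval or over a finite scale $\{0,1/d,\dots,1\}$. Hunter, Polberg and Thimm remark that, for given formulae, some scale makes the two forms of entailment agree. This paper examines how far that remark extends, for finite constraint sets with rational constants and $s$ symbols. In the worst case, preserving one entailment takes $2^{\Theta(s\log s)}$ values, and preserving all patterns of belief and disbelief takes $2^{2^{\Theta(s)}}$ values.

For argument coverage, evaluated on the scale with exact constraint combinations, there may be no scale that gives the unrestricted answer. Deciding whether there is one is $\mathrm{NEXP}^{\mathrm{NP}}$-complete for default and partial coverage, and $\mathrm{NEXP}^{\Sigma_2^p}$-complete for full coverage. Coverage itself lies in the polynomial hierarchy. The hardness results hold even if all terms are single arguments and all constants are 0 or 1.

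## 1 Introduction

When people are asked how much they believe an argument, they usually answer on a scale with a few points. Such a scale also suits a system that models them, since it allows the use of finite-domain solvers. One would like the conclusions of the system to reflect the person being modelled and not the scale.

The epistemic graphs of Hunter, Polberg and Thimm [10] support both real-valued and finite-valued beliefs. Their proof system and their translation to propositional logic use a finite value set, while their analysis of graphs uses the unit interval. They observe that a finite set can create entailments that fail over the unit interval, and remark that for given formulae it can be chosen to avoid this [10, Section 4.1]. Our aim is to find what this choice costs, and whether it can be made for the other notions of the framework.

### Requirements

We call a scale *faithful* for a task if it gives the same answer as the unit interval. We consider three tasks.

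**Preserving an entailment.** A given query should follow from the constraints on the scale exactly when it follows without restriction.

**Preserving belief patterns.** The scale should permit the same divisions of the arguments into believed, disbelieved and undecided ones.

**Preserving coverage.** An argument is covered if the constraints rule out some degree of belief in it, possibly once other beliefs are fixed. The scale should not change whether this happens.

**Example 1.** A patient believes argument $\mathtt A$, that a treatment works, twice as strongly as argument $\mathtt B$, that it is painless:
$$p(\mathtt A)-p(\mathtt B)-p(\mathtt B)=0.$$
Over the unit interval every belief in $\mathtt A$ is possible, so $\mathtt A$ is not covered. On a scale with step $1/d$, the belief $1/d$ is impossible. A finite-domain solver therefore reports that $\mathtt A$ is covered, however fine the scale is.

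### State of the Art

The small model argument of Fagin, Halpern and Megiddo [5] gives an exponential upper bound for the first task. Similar bounds are known for Łukasiewicz logic [2, 12]. These results concern the existence of one model. Coverage concerns all the values that an argument can take, and we know of no earlier work on how it depends on the scale.

### Our Results

For finite constraint sets with rational constants and $s$ symbols, we prove the following.

| To be preserved | Existence of a faithful scale | Least faithful $d$, worst case |
|---|---|---|
| One entailment | always | $2^{\Theta(s\log s)}$ |
| All belief patterns | always | $2^{2^{\Theta(s)}}$ |
| Default or partial coverage | $\mathrm{NEXP}^{\mathrm{NP}}$-complete | between $2^{2^{\Omega(s)}}$ and $2^{2^{s^{O(1)}}}$ |
| Full coverage | $\mathrm{NEXP}^{\Sigma_2^p}$-complete | between $2^{2^{\Omega(s)}}$ and $2^{2^{s^{O(1)}}}$ |

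The two completeness results are the main contribution. They imply, without any complexity assumption, that the existence of a scale faithful for coverage has no polynomial-time reduction to propositional satisfiability. Coverage is defined in [10] only over the unit interval. We obtain its finite version by substituting restricted entailment in that definition, using exact constraint combinations.

### Outline of the Paper

Section 2 gives the background. Section 3 treats entailment and belief patterns, and Section 4 treats coverage. Section 5 compares the results with earlier work, and Section 6 discusses them. All proofs are in the Proof Appendix.

## 2 Preliminaries

### 2.1 Epistemic Language

We follow [10]. A **term** is a Boolean combination of arguments. An **epistemic atom** has the form $p(\alpha_1)\pm\dots\pm p(\alpha_k)\mathrel{\#}c$, where the $\alpha_i$ are terms, $c\in[0,1]$, and $\#\in\{=,\ne,\le,\ge,<,>\}$. A **constraint** is a Boolean combination of atoms. An **epistemic graph** is a labelled graph of arguments together with a set $\mathcal C$ of constraints. The notions studied here do not depend on the arcs, so we specify only arguments and constraints.

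Throughout, the set of arguments and $\mathcal C$ are finite, and all constants are rational. The **size** $s$ is the number of arguments plus the number of symbols in the constraints. An occurrence of an argument is one symbol, and constants are written in binary.

A **world** is a set of arguments. A belief distribution $P$ assigns masses to worlds, and $P(\alpha)$ is the total mass of the worlds satisfying $\alpha$.

A **scale** is a set $\Pi_d=\{0,1/d,\dots,1\}$ with $d\ge1$. The scales are exactly the reasonable restricted value sets of [10], since closure under subtraction and addition makes such a set consist of the multiples of its least positive element. A scale is **admissible** for a set of formulae if it contains their constants.

Below, $\Pi$ denotes a scale or $[0,1]$. We write $\mathsf{Sat}(\mathcal C,\Pi)$ for the distributions that satisfy $\mathcal C$ and have all masses in $\Pi$. If this set is nonempty, $\mathcal C$ is **consistent on** $\Pi$. If all its members satisfy $\psi$, we write $\mathcal C\models_\Pi\psi$. We omit $\Pi$ when it is $[0,1]$.

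**Definition 2.1.** A constraint is **simple** if its terms are single arguments and its constants belong to $\{0,1\}$.

When all terms are single arguments, beliefs can be treated as independent variables over $\Pi$.

**Lemma 2.2.** Every assignment of values in $\Pi$ to the arguments is realized by a distribution with all masses in $\Pi$.

### 2.2 Results Used

Let $\Sigma_k^{\mathrm{EXP}}=\mathrm{NEXP}^{\Sigma^p_{k-1}}$. This is alternating exponential time with $k$ quantifier blocks, the first being existential. Hardness refers to polynomial-time many-one reductions. We use the following known results.

**(F1) Linear arithmetic.** Fix $k\ge1$. Truth of $\Sigma_{k+1}$ sentences of Presburger arithmetic is in $\Sigma_k^{\mathrm{EXP}}$ [8]. A true such sentence of length $\ell$ has witnesses for its outermost block that are at most $2^{2^{\ell^{O(1)}}}$ [14, 16]. Presburger-definable subsets of $\mathbb N$ are ultimately periodic. Truth of $\Sigma_k$ sentences of linear real arithmetic is in $\Sigma_k^p$ [15].

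**(F2) Sparse combinations.** A nonnegative integer combination of vectors from $X\subseteq\{0,1\}^m$ is such a combination of at most $2m\log_2(4m)$ vectors from $X$ [4]. For nonnegative real combinations, $m$ vectors suffice by Carathéodory's theorem.

**(F3) Succinct formulae.** A *succinct 3DNF* $\Delta$ has variables among $u_i,v_i,w_i$ for $0\le i<2^n$. It is given by a circuit that maps the index of a conjunction to its three literals. Deciding $\exists u\,\forall w\,\Delta(u,w)$ is $\Sigma_2^{\mathrm{EXP}}$-hard, and deciding $\exists u\,\forall v\,\exists w\,\neg\Delta(u,v,w)$ is $\Sigma_3^{\mathrm{EXP}}$-hard. This is the Cook–Levin theorem for these classes; see [6, 8].

**(F4) Primes.** For all large $j$ there is a prime between $j^3$ and $(j+1)^3$ [11]. Primality is decidable in polynomial time [1]. By the prime number theorem, both $\mathrm{lcm}(1,\dots,N)$ and the product of the primes up to $N$ equal $e^{(1+o(1))N}$.

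## 3 Scales for Entailment and Semantics

### 3.1 Epistemic Entailment

We begin with the setting of the remark in [10].

**Definition 3.1.** An admissible scale $\Pi$ is **faithful for** $(\mathcal C,\psi)$ if $\mathcal C\models_\Pi\psi$ holds exactly when $\mathcal C\models\psi$.

The next lemma is the small model argument of [5], stated for a common denominator.

**Lemma 3.2.** A consistent constraint set of size $s$ is consistent on an admissible scale $\Pi_d$ with $d\le2^{O(s\log s)}$.

The exponent cannot be improved. The reason is that Boolean terms can describe a dense $k\times k$ Hadamard-type matrix with $O(k)$ symbols.

**Proposition 3.3.** Every pair $(\mathcal C,\psi)$ of total size $s$ has a faithful scale with $d\le 2^{O(s\log s)}$. For every power of two $k\ge8$, there is a pair of size $O(k)$, with constants 0 and 1, whose faithful scales all have $d\ge(k/4)^{k-3}$.

### 3.2 Epistemic Semantics

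**Definition 3.4.** The **belief pattern** of $P$ records, for each argument, whether its probability is above, below or equal to $0.5$. An admissible scale $\Pi$ is **faithful for patterns** if $\mathsf{Sat}(\mathcal C,\Pi)$ and $\mathsf{Sat}(\mathcal C)$ give the same set of patterns.

The acceptance, rejection, undecided and information orderings of [10] depend only on patterns. A scale faithful for patterns therefore preserves the patterns selected by the corresponding maximizing and minimizing semantics.

**Proposition 3.5.** Every constraint set of size $s$ has a scale faithful for patterns with $d\le2^{2^{O(s)}}$. For every $n\ge2$, there is a set of atoms of size $O(n)$, with single arguments as terms and constants $0,0.5,1$, for which every such scale satisfies
$$\mathrm{lcm}(1,\dots,2^n-1)\mid d.$$
This divisibility is necessary even to preserve the inclusion-minimal sets of believed arguments.

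By (F4), these sets require $d\ge 2^{\Omega(2^n)}$. They belong to the fragment in which Potyka [13] decides consistency in polynomial time.

## 4 Scales for Coverage

### 4.1 Argument Coverage

**Definition 4.1.** Let $\mathcal C$ be consistent on $\Pi$, let $\mathtt A$ be an argument, and let $F$ be a set of other arguments. For $\bar y\in\Pi^F$, put
$$\mathsf{Range}_\Pi(\bar y)=\{P(\mathtt A): P\in\mathsf{Sat}(\mathcal C,\Pi),\ P(\mathtt B)=y_{\mathtt B}\text{ for all }\mathtt B\in F\}.$$
Call $\bar y$ **consistent** if this set is nonempty. On $\Pi$, the argument $\mathtt A$ is:

- **partially covered** by $F$ if $\mathsf{Range}_\Pi(\bar y)\ne\Pi$ for some consistent $\bar y$;
- **fully covered** by $F$ if $\mathsf{Range}_\Pi(\bar y)\ne\Pi$ for every consistent $\bar y$;
- **default covered** if it is partially (equivalently, fully) covered by $\emptyset$.

For $\Pi=[0,1]$, these are the notions of [10, Section 5.1] with exact constraint combinations.

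**Definition 4.2.** Fix $\mathcal C$, $\mathtt A$, $F$ and a form of coverage. An admissible scale is **faithful** if $\mathcal C$ is consistent on it, and the coverage holds on it exactly when it holds on $[0,1]$.

Coverage itself has moderate complexity.

**Proposition 4.3.** On $[0,1]$, or on a scale with $d$ given in binary, default and partial coverage are in $\Sigma_2^p$, and full coverage is in $\Pi_3^p$.

In Section 3, every multiple of a faithful $d$ was faithful. For coverage, periodicity is the only regularity that remains.

**Proposition 4.4.** For each form of coverage, the set of $d$ for which $\Pi_d$ is faithful is ultimately periodic. Every ultimately periodic set of positive integers, including $\emptyset$, arises in this way for default coverage under one simple constraint.

### 4.2 Testing the Scale

We now describe what constraints can find out about the scale. For nonnegative integers $m,r$ and a value $x\in\Pi$, define
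$$\begin{aligned}
\mathsf{Div}(m)&:\quad mz=1\text{ for some }z\in\Pi,\\
\mathsf{Root}(x,m,r)&:\quad x<1\text{ and }mz=r+x\text{ for some }z\in\Pi.
\end{aligned}$$

**Definition 4.5.** A **test** $\varphi(x,y)$ is built by conjunction, disjunction and existential quantification over $\ell$-bit integers from the following conditions:

- $\mathsf{Div}(m)$, $\mathsf{Root}(x,m,r)$, $\mathsf{Root}(y,m,r)$ and $\lfloor mx\rfloor=r$;
- conditions on the integers, given by Boolean circuits;
- simple constraints on $x=p(\mathtt A)$ and $y=p(\mathtt B)$.

**Lemma 4.6.** From a test $\varphi$, one can compute in polynomial time a set $\mathcal C_\varphi$ of simple constraints with the following property. For every $\Pi$ and all $x,y\in\Pi$, the test $\varphi(x,y)$ holds on $\Pi$ if and only if some $P\in\mathsf{Sat}(\mathcal C_\varphi,\Pi)$ has $P(\mathtt A)=x$ and $P(\mathtt B)=y$. Each integer and each condition of the first kind contributes $O(\ell)$ to the size, and the remaining parts contribute linearly.

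For a prime $q$ and $b\in\{0,1\}$, we abbreviate
$$\begin{aligned}
\mathsf{Bit}(x,q,b)&:\quad \exists r<q\ \big(r\equiv b \pmod 2\ \land\ \mathsf{Root}(x,q,r)\big),\\
\mathsf{Has}(x,q)&:\quad \mathsf{Bit}(x,q,0)\lor\mathsf{Bit}(x,q,1).
\end{aligned}$$

**Lemma 4.7.** Let $m\ge1$ and let $q$ be prime. On $[0,1]$, $\mathsf{Div}(m)$ holds, and $\mathsf{Bit}(x,q,b)$ holds for all $x<1$ and both $b$. On $\Pi_d$, $\mathsf{Div}(m)$ holds exactly when $m\mid d$, and for $x=a/d<1$:

1. If $q\nmid d$, then $\mathsf{Bit}(x,q,b)$ holds for exactly one $b$. It holds for $b$ whenever $a\equiv-bd\pmod q$.
2. If $q\mid d$ and $q\nmid a$, then $\mathsf{Has}(x,q)$ fails.

No single distribution can certify that $q\nmid d$, because a distribution on $\Pi_d$ is also one on $\Pi_{qd}$. However, $q\nmid d$ holds exactly when $\mathsf{Has}(x,q)$ holds for every $x<1$ on the scale. Coverage supplies this universal quantifier, and our reductions rely on it.

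### 4.3 Existence of a Faithful Scale

We can now state the main results.

**Proposition 4.8.** Given a consistent epistemic graph, $\mathtt A$ and $F$, deciding whether some scale is faithful for partial coverage is $\Sigma_2^{\mathrm{EXP}}$-complete. The same holds for default coverage. Hardness holds for simple constraints that are consistent on every scale.

**Proposition 4.9.** The corresponding problem for full coverage is $\Sigma_3^{\mathrm{EXP}}$-complete. Hardness holds with $|F|=1$, for simple constraints that are consistent on every scale.

In both reductions, the prime factors of $d$ store an exponentially long truth assignment. The residues of the numerators of one or two beliefs store the other assignments. Both problems are NEXP-hard, so they are outside NP by the nondeterministic time hierarchy theorem.

**Proposition 4.10.** For each form of coverage, if a constraint set of size $s$ has a faithful scale, then it has one with $d\le2^{2^{s^{O(1)}}}$. For every $n\ge1$, there are simple constraints of size $O(n)$ for which $\Pi_d$ is faithful for default coverage exactly when $\mathrm{lcm}(1,\dots,2^n)\mid d$.

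The difficulty carries over to relations. As in [10], the relation $(\mathtt B,\mathtt A)$ is **effective** with respect to $\{\mathtt B\}$ if two consistent values of $p(\mathtt B)$ give different ranges for $\mathtt A$. Faithfulness is defined as before.

**Corollary 4.11.** Deciding whether some scale is faithful for the effectiveness of $(\mathtt B,\mathtt A)$ with respect to $\{\mathtt B\}$ is $\Sigma_2^{\mathrm{EXP}}$-complete.

## 5 Related Work

### 5.1 Probability Logic and Many-Valued Logic

The upper bounds in Section 3 use the method of [5]. Mundici [12] and Aguzzoli and Ciabattoni [2] bound the finite chain needed to refute a formula of Łukasiewicz logic, which is the analogue of our first task.

Håstad [9] and Alon and Vũ [3] showed that linear systems with $k$ unknowns and unit coefficients can force numbers of size $k^{\Omega(k)}$, and the use of parity characters for this purpose comes from their work. Writing out a dense system takes order $k^2$ symbols. Proposition 3.3 obtains the same growth from $O(k)$ symbols of the epistemic language.

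### 5.2 Resolution of Qualitative Scales

A recent study [17] determines the slider widths that represent every ordinal proximity measure of a certain class on $g$ terms. These widths are multiples of $\mathrm{lcm}(1,\dots,2^{g-2})$. Proposition 3.5 exhibits the same accumulation of denominators within the patterns of one linear-size constraint set. In both settings a sufficiently divisible grid succeeds, which Proposition 4.4 shows to be false for coverage.

### 5.3 Presburger Arithmetic

The closest work in technique is that of Grädel [7] and Haase [8]. Storing an exponentially long assignment in residues modulo primes between consecutive cubes is taken from that line of work. Our membership proofs use Haase's theorem directly.

Their hardness results do not apply as they stand. Presburger formulae can name the integer 1, assert non-divisibility, and quantify over unbounded integers. Epistemic constraints are preserved when the scale is subdivided, their numerators are bounded by $d$, and default coverage quantifies universally over just one value. In our reduction, that value has to force $d$ to be large, check the assignment stored in $d$, block false claims of non-divisibility, and store the opponent's assignment.

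## 6 Discussion

We return to the three requirements.

**Preserving an entailment.** The remark of [10] holds for rational constants, and the standard bound on the scale is optimal up to the constant in its exponent.

**Preserving belief patterns.** The remark extends to patterns, but the scale may need doubly exponentially many values, even for conjunctions of linear equations.

**Preserving coverage.** The remark does not extend to coverage. Recognizing the graphs for which it does is complete for the second or third level of the weak exponential hierarchy.

These are worst-case results about exact agreement, and they do not say how often a small scale misleads on elicited data. They suggest computing unrestricted coverage directly in linear real arithmetic, as in the proof of Proposition 4.3. Our coverage lower bounds use disjunction, and we leave open the case of conjunctions of atoms. The gap between the two bounds of Proposition 4.10 also remains open.

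## References

[1] M. Agrawal, N. Kayal and N. Saxena. PRIMES is in P. *Annals of Mathematics*, 160, 2004.

[2] S. Aguzzoli and A. Ciabattoni. Finiteness in infinite-valued Łukasiewicz logic. *Journal of Logic, Language and Information*, 9, 2000.

[3] N. Alon and V. H. Vũ. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. *Journal of Combinatorial Theory, Series A*, 79, 1997.

[4] F. Eisenbrand and G. Shmonin. Carathéodory bounds for integer cones. *Operations Research Letters*, 34, 2006.

[5] R. Fagin, J. Y. Halpern and N. Megiddo. A logic for reasoning about probabilities. *Information and Computation*, 87, 1990.

[6] G. Gottlob, N. Leone and H. Veith. Succinctness as a source of complexity in logical formalisms. *Annals of Pure and Applied Logic*, 97, 1999.

[7] E. Grädel. Dominoes and the complexity of subclasses of logical theories. *Annals of Pure and Applied Logic*, 43, 1989.

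[8] C. Haase. Subclasses of Presburger arithmetic and the weak EXP hierarchy. In *Proceedings of CSL-LICS*, 2014.

[9] J. Håstad. On the size of weights for threshold gates. *SIAM Journal on Discrete Mathematics*, 7, 1994.

[10] A. Hunter, S. Polberg and M. Thimm. Epistemic graphs for representing and reasoning with positive and negative influences of arguments. *Artificial Intelligence*, 281:103236, 2020. arXiv:1802.07489.

[11] A. E. Ingham. On the difference between consecutive primes. *Quarterly Journal of Mathematics*, 8, 1937.

[12] D. Mundici. Satisfiability in many-valued sentential logic is NP-complete. *Theoretical Computer Science*, 52, 1987.

[13] N. Potyka. A polynomial-time fragment of epistemic probabilistic argumentation. *International Journal of Approximate Reasoning*, 115, 2019.

[14] C. R. Reddy and D. W. Loveland. Presburger arithmetic with bounded quantifier alternation. In *Proceedings of STOC*, 1978.

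[15] E. D. Sontag. Real addition and the polynomial hierarchy. *Information Processing Letters*, 20, 1985.

[16] V. Weispfenning. The complexity of almost linear Diophantine problems. *Journal of Symbolic Computation*, 10, 1990.

[17] Exact enumeration and slider resolution for decisions on ordered qualitative scales. arXiv:2612.18594, 2026.

## 7 Proof Appendix

### Proof of Lemma 2.2

Let $a_i$ be the value assigned to $\mathtt A_i$. Draw $\theta$ uniformly from $(0,1]$ and take the world $\{\mathtt A_i:a_i\ge\theta\}$. Then $P(\mathtt A_i)=a_i$. Every nonzero mass is a difference of two numbers among $0$, $1$ and the $a_i$, so it lies in $\Pi$. ∎

### Proof of Lemma 3.2

Let $P\in\mathsf{Sat}(\mathcal C)$. List the atoms as $f_i\mathrel{\#_i}a_i/b_i$ for $1\le i\le m\le s$, where $f_i$ has $k_i$ terms.

Introduce a variable $n_\Gamma\ge0$ for each world $\Gamma$, and let $D=\sum_\Gamma n_\Gamma$. Replace each $p(\alpha)$ by $\sum_{\Gamma\models\alpha}n_\Gamma$, and put $g_i=b_if_i-a_iD$. Require $D\ge1$, and require $g_i\ge1$, $g_i=0$ or $g_i\le-1$ according to the sign of $g_i$ at $P$. A large multiple of $P$ solves this system.

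The coefficients of $g_i$ have absolute value at most $c_i=(k_i+1)b_i$, and $\prod_i c_i\le2^{O(s)}$. Add slack variables and take a basic feasible solution. It has at most $m+1$ nonzero entries. By Cramer's rule, they have a common integer denominator, with numerators of absolute value at most $(m+1)!\prod_i c_i$.

Clearing the denominator gives nonnegative integers $n_\Gamma$ with the same signs of the $g_i$ and with $1\le D\le2^{O(s\log s)}$. The distribution $n_\Gamma/D$ satisfies the same atoms as $P$. Take $d=D\prod_i b_i$. ∎

### Proof of Proposition 3.3

If $\mathcal C\models\psi$, every admissible scale is faithful, and we let $d$ be the product of the denominators. Otherwise, apply Lemma 3.2 to $\mathcal C\cup\{\neg\psi\}$.

For the lower bound, let $k=2^t$ and identify $\{0,1\}^t$ with $\{0,\dots,k-1\}$. The arguments are $\mathtt Z$, $\mathtt W_1,\dots,\mathtt W_t$, one $\mathtt E_\sigma$ for each binary string of length at most $t$, and one $\mathtt H_j$ for each $j\in\{0,1\}^t$.

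Require $p(\mathtt E_\varepsilon)=1$ and $p(\mathtt H_0)=0$. Also require probability 1 for each of the terms
$$\mathtt E_{\sigma1}\leftrightarrow(\mathtt E_\sigma\land\mathtt W_{|\sigma|+1}),\qquad
\mathtt E_{\sigma0}\leftrightarrow(\mathtt E_\sigma\land\neg\mathtt W_{|\sigma|+1}),\qquad
\mathtt H_j\leftrightarrow(\mathtt H_{j'}\oplus\mathtt W_i).$$
Here $|\sigma|<t$, $j\neq0$, $i$ is the position of the last 1 in $j$, and $j'$ is $j$ with that digit cleared.

A world of positive mass is determined by $\mathtt Z$ and the string $w$ of truth values of the $\mathtt W_i$. In it, $\mathtt E_j$ holds exactly when $j=w$, and $\mathtt H_j$ holds exactly when $\langle j,w\rangle$ is odd. The masses $x_w=P(\mathtt Z\land\mathtt E_w)$ and $y_w=P(\neg\mathtt Z\land\mathtt E_w)$ are so far arbitrary. Add the constraints
$$\begin{aligned}
&p(\mathtt Z\land\mathtt E_1)=0,\\
&p(\neg\mathtt Z\land\mathtt E_j)-p(\mathtt Z\land\mathtt H_j)=0&&(1\le j\le k-1),\\
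&p(\mathtt Z\land\mathtt E_{j+1})-p(\neg\mathtt Z\land\mathtt H_j)+p(\neg\mathtt Z\land\mathtt H_1)=0&&(2\le j\le k-2),
\end{aligned}$$
where integer subscripts denote strings of length $t$. Let $\psi$ be $p(\mathtt Z\land\mathtt E_2)=0$. The total size is $O(k)$.

Let $T_{jw}=\langle j,w\rangle\bmod2$ for $1\le j,w<k$. Distinct nonzero vectors are linearly independent over $\mathbb F_2$, so the real matrix $T^2$ has diagonal entries $k/2$ and other entries $k/4$. On the coordinates $1,\dots,k-1$, the added constraints say that $x_1=0$, $y=Tx$, and
$$x_{j+1}=(T^2x)_j-(T^2x)_1=\tfrac k4\,x_j\qquad(2\le j\le k-2).$$
A sufficiently small $x_2>0$ gives a model, with the remaining mass placed on $x_0$. Hence $\mathcal C\not\models\psi$. A countermodel on $\Pi_d$ has $x_2\ge1/d$ and $(k/4)^{k-3}x_2=x_{k-1}\le1$, so $d\ge(k/4)^{k-3}$. ∎

### Proof of Proposition 3.5

If $\mathcal C$ is inconsistent, every admissible scale works. Otherwise, there are at most $3^s$ realizable patterns, and each is described by $O(s)$ further symbols. Lemma 3.2 realizes each on an admissible scale with denominator at most $2^{O(s\log s)}$. The product of these denominators is at most $2^{2^{O(s)}}$, and its scale realizes them all.

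For the lower bound, write lower-case letters for the beliefs in the corresponding arguments. Take the atoms $h_0=0$, $h_n=1$ and, for $1\le i\le n$,
$$h_{i-1}+h_{i-1}+u_i-h_i=0,\qquad u_i+v_i-y=0,\qquad u_i'-u_i=0.5,\qquad v_i'-v_i=0.5.$$

Let $2\le m<2^n$ have binary digits $b_1,\dots,b_n$, most significant first. The values
$$y=1/m,\qquad u_i=b_iy,\qquad v_i=(1-b_i)y,\qquad h_i=\lfloor m/2^{n-i}\rfloor/m$$
extend to a solution in $[0,1]$, and hence to a model by Lemma 2.2. Its set of believed arguments is
$$B_m=\{\mathtt H_n\}\cup\{\mathtt U_i':b_i=1\}\cup\{\mathtt V_i':b_i=0\}.$$

Consider any model whose believed set is contained in $B_m$. It has $u_i=0$ when $b_i=0$, and $v_i=0$ when $b_i=1$. Thus $u_i=b_iy$ for all $i$, and $1=h_n=my$. Its beliefs are therefore those displayed. It follows that $B_m$ is inclusion-minimal, and that it occurs on $\Pi_d$ only if $m\mid d$. ∎

### Proof of Proposition 4.3 and of the upper bounds in Section 4.3

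List the terms of $\mathcal C$, the arguments, and $\top$ as $\alpha_1,\dots,\alpha_m$. Each world determines a vector of truth values in $\{0,1\}^m$. A distribution on $\Pi_d$ corresponds to a nonnegative integer combination of these vectors with total weight $d$. By (F2), $h=\lceil2m\log_2(4m)\rceil$ worlds suffice to reproduce all the values $P(\alpha_i)$. The same is true for real weights.

We can therefore write a polynomial-size existential formula of linear arithmetic that does the following.

1. It guesses $h$ worlds, using variables restricted to $\{0,1\}$, and weights $c_j\ge0$ with sum $d$.
2. It sets $c_{ij}=c_j$ if world $j$ satisfies $\alpha_i$, and $c_{ij}=0$ otherwise.
3. It asserts $\mathcal C$, with $p(\alpha_i)$ replaced by $\sum_jc_{ij}$, constants multiplied by $d$, and denominators cleared.

Fixing the numerators of the beliefs in $F$ to be $\bar y$ gives an existential formula $\mathsf{Con}(d,\bar y)$. Also fixing the numerator for $\mathtt A$ to be $x$ gives $\mathsf{Ext}(d,\bar y,x)$. Over $\mathbb N$ these formulae describe $\Pi_d$. Over the nonnegative reals with $d=1$, they describe $[0,1]$.

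Partial and full coverage are expressed, respectively, by
$$\exists\bar y\,\exists x\le d\,\big(\mathsf{Con}(d,\bar y)\land\neg\mathsf{Ext}(d,\bar y,x)\big),$$
$$\forall\bar y\,\big(\neg\mathsf{Con}(d,\bar y)\lor\exists x\le d\ \neg\mathsf{Ext}(d,\bar y,x)\big).$$
These are $\Sigma_2$ and $\Pi_3$ formulae. Effectiveness is expressed by the $\Sigma_2$ formula
$$\exists y,y',x\,\big(\mathsf{Ext}(d,y,x)\land\mathsf{Con}(d,y')\land\neg\mathsf{Ext}(d,y',x)\big).$$
Proposition 4.3 follows from (F1) in the real case. For a given scale, it follows because all variables can be bounded by $d$.

To decide whether a faithful scale exists, first compute the answer on $[0,1]$ in deterministic exponential time. Then form the Presburger sentence stating that there is an admissible $d\ge1$ on which $\mathcal C$ is consistent and the answer is the same. Admissibility and consistency are existential conditions. The sentence is therefore $\Sigma_3$ for default coverage, partial coverage and effectiveness, and $\Sigma_4$ for full coverage.

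By (F1), this gives membership in Propositions 4.8 and 4.9 and Corollary 4.11, and the upper bound in Proposition 4.10. It also shows that the set of faithful $d$ is Presburger-definable. ∎

### Proof of Proposition 4.4

The first claim follows from the definability just shown and (F1).

For the second, write the given set as a finite union of sets $\{a_i+b_it:t\in\mathbb N\}$, with $a_i\ge1$ and $b_i\ge0$. Writing integer multiples as repeated sums, take the constraint
$$\big(p(\mathtt A)-2p(\mathtt U)-3p(\mathtt V)=0\big)\ \lor\ \bigvee_i\big(a_i\,p(\mathtt A)+b_i\,p(\mathtt W)=1\big).$$
On $[0,1]$, the first disjunct allows every value of $p(\mathtt A)$. On $\Pi_d$, it allows exactly the values other than $1/d$. In particular, the constraint is consistent on every scale. The other disjuncts allow $1/d$ exactly when $d=a_i+b_it$ for some $i$ and $t$. These are therefore the faithful $d$. ∎

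### Proof of Lemma 4.6

By Lemma 2.2, we may treat beliefs as variables over $\Pi$. The conditions of a test occur positively, so we can move all its existential quantifiers to the front, including those in $\mathsf{Div}$ and $\mathsf{Root}$.

Represent a bit by a variable constrained to equal 0 or 1, and an integer by $\ell$ bits. Give each circuit gate a bit and a constraint defining it.

It remains to compute the integer and fractional parts of $mz$, where $z\in\Pi$ and $m$ has bits $b_1,\dots,b_\ell$, most significant first. Introduce variables $t_i,h_i$ and bits $c_i,c_i'$. Require $h_0=0$ and, for $1\le i\le\ell$,
$$(b_i=0\to t_i=0),\qquad(b_i=1\to t_i=z),\qquad h_i<1,\qquad 2h_{i-1}+t_i=c_i+c_i'+h_i.$$
All of these can be written as simple constraints. They have a solution in $\Pi$ for every $m$ and $z$: since $0\le2h_{i-1}+t_i<3$, we can let $h_i$ be its fractional part. Every solution satisfies
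$$mz=\sum_{i=1}^{\ell}(c_i+c_i')2^{\ell-i}+h_\ell.$$
Thus $h_\ell$ is the fractional part of $mz$, and an adder of size $O(\ell)$ computes $\lfloor mz\rfloor$.

The body of $\mathsf{Div}(m)$ says that these two parts are 0 and 1, respectively. The body of $\mathsf{Root}(x,m,r)$ says that they are $x$ and $r$. For $\lfloor mx\rfloor=r$, take $z=x$.

The auxiliary constraints are satisfiable for all values of the free and quantified variables, and they determine the truth value of every condition. Adding the quantifier-free part of the test as one more constraint completes the construction. ∎

### Proof of Lemma 4.7

The only possible witness for $\mathsf{Div}(m)$ is $1/m$. For $r<q$ and $x<1$, the only possible witness for $\mathsf{Root}(x,q,r)$ is $(r+x)/q$, which lies in $[0,1)$. This proves the claims about $[0,1]$ and about $\mathsf{Div}$.

For $x=a/d$, the latter witness lies in $\Pi_d$ exactly when $q\mid a+rd$. If $q\nmid d$, this has one solution $r\in\{0,\dots,q-1\}$, and the solution is $b$ when $a\equiv-bd\pmod q$. If $q\mid d$ and $q\nmid a$, it has no solution. ∎

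### The encoding used for Propositions 4.8 and 4.9

Let $\Delta$ be a succinct 3DNF, and put $N=2^n$. By adding unused variables, we may assume that $n$ exceeds any fixed constant.

The **block** of $u_i$, $v_i$ or $w_i$ is the set of primes between $j^3$ and $(j+1)^3$, where $j=N+i$, $2N+i$ or $3N+i$, respectively. By (F4), the blocks are nonempty. They are disjoint and consist of odd primes below $M=(4N)^3$. The **padding primes** are the primes between $M$ and $4M$. Membership in these sets can be checked by circuits constructed in polynomial time.

Let $Q$ be the product of all block primes, and $R$ the product of the padding primes. By (F4), $Q\le e^{(1+o(1))M}$ and $R=e^{(3+o(1))M}$, so we may assume $R>2Q$. These two numbers occur only in the analysis.

Let $K=(4M)^2$, a power of two with $O(n)$ bits. The **challenge** of a value $x<1$ is the pair $(m,m')$ with $0\le m,m'<4M$ and $\lfloor Kx\rfloor=4Mm+m'$.

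**Lemma 7.1.** Suppose $K\mid d$ and $d/K>Z\ge1$. For every challenge and every residue class modulo $Z$, there is an integer $0<a<d$ in that class such that $a/d$ has that challenge.

*Proof.* The numerators with a given challenge are $d/K$ consecutive integers. They include at least $Z$ consecutive positive integers. ∎

A literal **has evidence** if some prime $q$ in the block of its variable satisfies the corresponding condition in the table.

| Variable | Positive literal | Negative literal |
|---|---|---|
| $u_i$ | $\mathsf{Div}(q)$ | $\mathsf{Has}(x,q)$ |
| $v_i$ | $\mathsf{Bit}(y,q,1)$ | $\mathsf{Bit}(y,q,0)$ |
| $w_i$ | $\mathsf{Bit}(x,q,1)$ | $\mathsf{Bit}(x,q,0)$ |

Let $\mathsf{Win}(x,y)$ say that all three literals of some conjunction of $\Delta$ have evidence. This is a polynomial-size test: guess the index of the conjunction, evaluate the circuit, and guess three primes. If $\Delta$ has no $v$-variables, we omit $y$.

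Say that $d$ **encodes** an assignment $u$ if, for every $i$, each prime in the block of $u_i$ divides $d$ exactly when $u_i=1$.

**Lemma 7.2.** The following hold on $\Pi_d$.

1. Suppose that no prime in a $v$-block or $w$-block divides $d$, and let $x,y<1$. Using the least prime $q$ of each block, define an assignment by setting $u_i=1$ exactly when $q\mid d$, and by requiring $\mathsf{Bit}(y,q,v_i)$ and $\mathsf{Bit}(x,q,w_i)$. Every literal true under this assignment has evidence.
2. Suppose that $d$ encodes $u$. For every assignment $w$, there is a residue class modulo $Q$ such that, for $x=a/d<1$ with $a$ in that class, no false $u$-literal or $w$-literal has evidence.

*Proof.* For (1), the assignment is well defined by Lemma 4.7(1), and the least primes supply the evidence. In particular, if $u_i=0$, then $q\nmid d$, so $\mathsf{Has}(x,q)$ holds.

For (2), require $a\equiv1\pmod q$ for every block prime $q$ dividing $d$. Require $a\equiv-w_id\pmod q$ for every prime $q\nmid d$ in the block of $w_i$. The Chinese remainder theorem gives a class meeting these requirements.

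If $u_i=0$, no prime in its block satisfies $\mathsf{Div}$. If $u_i=1$, none satisfies $\mathsf{Has}$, by Lemma 4.7(2). In the block of $w_i$, a prime dividing $d$ gives no evidence, and any other prime gives evidence only for the true literal. ∎

### Proof of Proposition 4.8

Membership was shown above. It suffices to prove hardness for default coverage, which is the case $F=\emptyset$. Given $\exists u\,\forall w\,\Delta$, apply Lemma 4.6 to the test
$$\varphi(x):\qquad x=0\ \lor\ \big(\mathsf{Div}(K)\land(x=1\lor\chi(x))\big).$$
Here $\chi(x)$ says that $x<1$ and that its challenge $(m,m')$ satisfies all of the following.

- **(a)** If $m=m'$ is a padding prime, then $\mathsf{Div}(m)$.
- **(b)** If $m,m'$ lie in the same $u$-block, then $\big(\mathsf{Div}(m)\land\mathsf{Div}(m')\big)\lor\big(\mathsf{Has}(x,m)\land\mathsf{Has}(x,m')\big)$.
- **(c)** If $(m,m')=(0,0)$, then $\mathsf{Win}(x)$.

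The premises are circuit conditions, and so are their negations. Hence $\varphi$ is a test.

The value 0 always passes, so the constraints are consistent on every scale. On $[0,1]$ every value passes, by Lemma 4.7. Thus $\Pi_d$ is faithful exactly when every $x\in\Pi_d$ passes.

*Suppose that the sentence is true*, with witness $u$. Let $d$ be $KR$ times the product of all primes in the blocks of the true $u_i$. Then $\mathsf{Div}(K)$ and (a) hold. In (b), either both primes divide $d$, or neither does and both satisfy $\mathsf{Has}$.

For every $x<1$, the assignment of Lemma 7.2(1) extends $u$, and so satisfies $\Delta$. Hence $\mathsf{Win}(x)$ holds, which gives (c). The scale is faithful.

*Conversely, suppose that every $x\in\Pi_d$ passes.* Taking $x=1$ gives $K\mid d$. For each padding prime $m$, the value $x=(4Mm+m)/K$ then lies in $\Pi_d\setminus\{0,1\}$, and (a) gives $m\mid d$. Therefore
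$$d/K\ge R>Q.$$

Suppose that a $u$-block contains primes $m\mid d$ and $m'\nmid d$. Lemma 7.1 gives $x=a/d\in(0,1)$ with challenge $(m,m')$ and $a\equiv1\pmod m$. Both $\mathsf{Div}(m')$ and $\mathsf{Has}(x,m)$ fail, contradicting (b). Hence $d$ encodes an assignment $u$.

Let $w$ be arbitrary. By Lemma 7.1, choose $x\in(0,1)$ with challenge $(0,0)$ and numerator in the class given by Lemma 7.2(2). By (c), all three literals of some conjunction have evidence. They are therefore true under $(u,w)$. Thus $\Delta(u,w)$ holds for every $w$, and hardness follows from (F3). ∎

### Proof of Proposition 4.9

Membership was shown above. Given $\exists u\,\forall v\,\exists w\,\neg\Delta$, let $F=\{\mathtt B\}$ and apply Lemma 4.6 to
$$\varphi(x,y):\qquad 2x\ne y\ \land\ \big(x=1\ \lor\ \eta(x)\ \lor\ \chi(x,y)\big).$$
The test $\eta(x)$ says that $\mathsf{Has}(x,q)$ holds for some padding prime $q$, or that $\mathsf{Div}(q)$ holds for some prime $q$ in a $v$-block or $w$-block. The test $\chi(x,y)$ says that $x<1$ and that its challenge $(m,m')$ satisfies both of the following.

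- **(a)** If $m,m'$ lie in the same $v$-block, then $\mathsf{Bit}(y,m,b)\land\mathsf{Bit}(y,m',b)$ for some $b\in\{0,1\}$.
- **(b)** If $(m,m')=(0,0)$, then $\mathsf{Win}(x,y)$.

The pair $(1,y)$ always passes, so every $y$ is consistent on every $\Pi$. On $[0,1]$, the pair $(y/2,y)$ fails, so $\mathtt A$ is fully covered. Thus $\Pi_d$ is faithful exactly when, for every $y\in\Pi_d$, some $x\in\Pi_d$ makes the test fail.

*Suppose that the sentence is true*, with witness $u$. Choose $2^e>Q$, and let $d$ be $2^eKR$ times the product of all primes in the blocks of the true $u_i$. Then $d$ encodes $u$ and $d/K>QR$. No prime in a $v$-block or $w$-block divides $d$.

Let $y\in\Pi_d$. If $y=1$, the value $x=1/2$ fails. Otherwise we use Lemma 7.1, with modulus $QR$, to choose $x=a/d<1$ with $a\equiv1\pmod R$. For any such $x$, the test $\eta(x)$ fails by Lemma 4.7. The challenge and the residue modulo $Q$ remain free, and we choose them to make $\chi$ fail.

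- If two primes $m,m'$ in one $v$-block give different bits for $y$, choose the challenge $(m,m')$. Each prime gives exactly one bit, so (a) fails.
- Otherwise, $y$ gives evidence for exactly the true $v$-literals of one assignment $v$. Choose $w$ with $\neg\Delta(u,v,w)$. Choose the challenge $(0,0)$ and the residue class of Lemma 7.2(2). No false literal has evidence, so (b) fails.

Hence the scale is faithful.

*Conversely, suppose that the sentence is false*, and let $d\ge1$. We find a value $y$ for which every $x\in\Pi_d$ passes. Its numerator will be odd, which ensures $2x\ne y$. It is then enough to consider $x<1$.

Suppose first that some padding prime does not divide $d$, or that some prime in a $v$-block or $w$-block divides $d$. Then $\eta(x)$ holds for all $x<1$, and we take $y=1/d$.

Otherwise $d\ge R>2Q$, and Lemma 7.2(1) applies. Its assignment $u$ depends only on $d$. Since the sentence is false, there is a $v$ such that $\Delta(u,v,w)$ holds for every $w$. All block primes are odd, so the Chinese remainder theorem gives an odd integer $0<c<2Q$ with
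$$c\equiv-v_id\pmod q\qquad\text{for every $i$ and every $q$ in the block of $v_i$.}$$
Take $y=c/d<1$. Every prime in the block of $v_i$ gives the bit $v_i$, so (a) holds for every $x<1$. The assignment of Lemma 7.2(1) extends $(u,v)$, and so satisfies $\Delta$. Hence (b) holds as well.

Thus no scale is faithful, and hardness follows from (F3). ∎

### Proof of Proposition 4.10

The upper bound was shown above. For the example, use $(n+1)$-bit integers and the test
$$x=0\ \lor\ \Big(\mathsf{Div}(2^n)\land\exists j\,\big(\lfloor2^nx\rfloor=j\land(j=0\lor\mathsf{Div}(j))\big)\Big).$$
Lemma 4.6 gives simple constraints of size $O(n)$. They are consistent on every scale, and on $[0,1]$ every value passes.

If every value in $\Pi_d$ passes, then $x=1$ gives $2^n\mid d$, and $x=j/2^n$ gives $j\mid d$ for all $1\le j\le2^n$. Conversely, these divisibilities make every value pass. ∎

### Proof of Corollary 4.11

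Membership was shown above. Let $\varphi(x)$ be the test from the proof of Proposition 4.8, and apply Lemma 4.6 to $\varphi(x)\lor y=0$.

Every $y$ is consistent. The range of $\mathtt A$ is $\Pi$ when $y=0$, and it is the set of values passing $\varphi$ when $y\ne0$. On every $\Pi$, the relation $(\mathtt B,\mathtt A)$ is therefore effective exactly when $\mathtt A$ is default covered under $\mathcal C_\varphi$. The two instances have the same faithful scales. ∎
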